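# Conditional Probabilities from the Hinge Loss Minimizer: the Quasi-Analytic Setting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the minimizer of the regularized expected hinge risk determines the conditional probability of the labels. The inputs lie in a cube and have a fixed density, bounded above and away from zero. The kernel has Fourier transform $e^{-\omega(|\xi|)}$, with $\omega$ nondecreasing. If $\int^\infty\omega(r)r^{-2}dr$ diverges, the answer is yes for every regularization parameter, and as the parameter vanishes the probability is recovered by an explicit counting rule. If the integral converges and $\omega$ is eventually concave, the answer is no for all small parameters. We then apply the rule to one empirical support vector machine with Gaussian kernel. We assume that the density and the conditional probability are Hölder of order at most one, and that the latter crosses $1/2$. With a suitable, very small, regularization parameter the rule attains the minimax $L^1$ rate up to logarithms, while the machine remains sparse.

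## 1. Definitions

Let $X=[-1,1]^d$ and $Y=\{-1,1\}$. We describe a probability measure $\rho$ on $X\times Y$ by its marginal $d\nu=p(x)\,dx$ and by the conditional probability $\eta(x)=\rho_x(\{1\})$. Let $\mathcal H$ be the reproducing kernel Hilbert space of a continuous kernel $K$ on $X$, and write $K_x=K(x,\cdot)$. For $\lambda>0$ we denote by $f_\lambda$ the solution of

$$\min_{f\in\mathcal H}\Big\{\int_{X\times Y}(1-yf(x))_+\,d\rho(x,y)+\lambda\|f\|_{\mathcal H}^2\Big\}.\tag{1}$$

De Vito et al. (2003) express $f_\lambda$ as an integral of $K_x$ against a subgradient of the loss. Their Lemma 11 contains a function $t(x)$ which mixes the left and right derivatives at the corners of the loss, and which is not prescribed by the value $f_\lambda(x)$. We ask whether their formula can be read backwards. Does $f_\lambda$ determine $\eta$, or can a change of $\eta$ be absorbed by $t$?

For $0<h\le1$ put

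$$w_h(x)=(2\pi h^2)^{-d/2}e^{-|x|^2/2h^2},\qquad T_hu(x)=\int_Xw_h(x-s)u(s)\,ds .$$

To a continuous function $f$ on $X$ we associate

$$\eta_h[f]=\frac{T_h\mathbf 1_{\{f>-1\}}}{T_h\mathbf 1_{\{f>-1\}}+T_h\mathbf 1_{\{f<1\}}}.\tag{2}$$

To evaluate (2) one perturbs the input by Gaussian noise and counts, among the perturbed points in $X$, how often $f>-1$ and how often $f<1$. Neither labels nor the marginal $\nu$ are used.

Our first result answers the question in the continuous setting.

**Theorem 1** *Fix a density $p$ bounded above and away from zero, and a radial kernel with Fourier transform $e^{-\omega(|\xi|)}$, where $\omega$ is continuous and nondecreasing (Definition 3).*

*a) Suppose that*

$$\int_1^\infty\frac{\omega(r)}{r^2}\,dr=\infty.\tag{3}$$

*Then, for every $\lambda>0$, the function $f_\lambda$ determines $\eta$ almost everywhere. Moreover, for every $\eta$ and almost every $x$,*

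$$\lim_{h\to0}\ \limsup_{\lambda\to0}\ \big|\eta_h[f_\lambda](x)-\eta(x)\big|=0.$$

*b) Suppose that the integral converges and that $\omega$ is concave on a half-line. Then $\eta\mapsto f_\lambda$ fails to be injective for all small $\lambda$. More precisely, let $A_+,A_-$ be disjoint compact subsets of the interior of $X$. There are $F\in\mathcal H$, a bounded function $\gamma$ and $C>0$ such that, for $\lambda<1/(4C)$, we have $f_\lambda=F$ whenever*

$$\tfrac12+C\lambda\le\eta\le1-C\lambda\ \text{ on }A_+,\qquad C\lambda\le\eta\le\tfrac12-C\lambda\ \text{ on }A_-,\qquad\eta=\tfrac12+\lambda\gamma\ \text{ elsewhere.}$$

Now let $(x_i,y_i)$, $i=1,\dots,n$, be drawn independently from $\rho$, with $n\ge2$. The support vector machine $\hat f$ solves (1) for the empirical measure $\rho_n$. Let $\mathrm{sv}$ be the fraction of indices with $y_i\hat f(x_i)\le1$; these include all support vectors. Let $R^*=\int\min(\eta,1-\eta)\,d\nu$ be the Bayes risk. We measure accuracy and sparseness together by

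$$\mathcal E=\max\Big\{\mathbb E\,\|\eta_h[\hat f]-\eta\|_{L^1(X)},\ \ \mathbb E\,\mathrm{sv}-2R^*\Big\}.$$

**Theorem 2** *Let $K(x,s)=e^{-|x-s|^2/2\sigma^2}$ with $\sigma\le1$. Let $\rho$ be $(\beta,\kappa)$-regular (Definition 4): $p$ and $\eta$ are Hölder of order $\beta\le1$, $p$ is bounded away from zero, and $\eta$ crosses $1/2$.*

*a) If $L=\log(1/\lambda)\ge3$ and $h=(\log L)^2/L$, then*

$$\mathcal E\le C(d,\beta,\kappa,\sigma)\left[\Big(\frac{(\log L)^2}{L}\Big)^{\beta}+\sqrt{\frac{L^d(\log n)^{d+1}}{n}}\,\right].$$

*For fixed $\sigma$ the bound tends to zero when $\lambda=n^{-a}$, for any $a>0$. For $L=n^{1/(2\beta+d)}$ it is $n^{-\beta/(2\beta+d)}$ up to a power of $\log n$.*

*b) If $\lambda=1/n$ and $h=\sigma=n^{-1/(2\beta+2d)}$, then*

$$\mathcal E\le C(d,\beta,\kappa)\,n^{-\beta/(2\beta+2d)}(\log n)^{(d+1)/2}.$$

Section 2 compares these statements with earlier work, and Section 3 discusses the assumptions. Section 4 collects the results that we quote. Section 5 explains the idea of the proofs, which are given in Section 6. Section 7 contains some comments.

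## 2. Previous work

The expected hinge risk is minimized by $\operatorname{sign}(2\eta-1)$ (Lin, 2002). Where $\eta\notin\{0,\frac12,1\}$, consistent support vector machines converge in probability to this function (Steinwart, 2003). Hence $\eta$ cannot be computed from the limiting value of the machine, as it can for the logistic or the square loss (Zhang, 2004). Bartlett and Tewari (2007) developed this into a trade-off between sparseness and the estimation of conditional probabilities. The usual remedies go back to the labels. Platt (1999) fits a sigmoid to the outputs, and Wang et al. (2008) train a family of machines with different class weights.

Theorem 2 shows that the trade-off is a property of the limiting value only. A single unweighted machine can be sparse and can also yield $\eta$. With the tuning in a) it does so, up to logarithms, at the minimax rate for estimators that see the whole labelled sample (Stone, 1982; Yang, 1999).

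The closest work is Steinwart (2004). He observed that for analytic kernels the level sets of a nonconstant solution are null, so that the subgradient is determined. He deduced that the fraction of support vectors tends to $2R^*$ when $\lambda$ decreases slowly enough. We take the use of null level sets from that paper. To our knowledge the inversion at fixed $\lambda$, the threshold (3) with its converse, and the rule (2) with its rates are new. Gaussian perturbation of the input of a classifier has been used for a different purpose, robustness, by Cohen et al. (2019).

## 3. Hypothesis

We write $\hat\mu(\xi)=\int e^{-2\pi i\xi\cdot x}d\mu(x)$ for the Fourier transform. The symbol $\hat f$ always denotes the empirical solution.

**Definition 3** *A radial kernel with exponent $\omega$ is a kernel $K(x,s)=k(x-s)$ with*

$$k(x)=\int_{\mathbb R^d}e^{2\pi i\xi\cdot x}\,\hat k(\xi)\,d\xi,\qquad\hat k(\xi)=e^{-\omega(|\xi|)},$$

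*where $\omega:[0,\infty)\to\mathbb R$ is continuous and nondecreasing, and $\hat k$ is integrable. We call the kernel quasi-analytic if (3) holds.*

The Gaussian kernel and the inverse multiquadric $(1+|x|^2)^{-(d+1)/2}$ are quasi-analytic. So are kernels with $\omega(r)=r/\log r$ for large $r$, which are not analytic. Part b) of Theorem 1 covers the Laplace kernel and all Matérn kernels. It also covers infinitely differentiable kernels, such as those with $\omega(r)=r/(\log r)^2$ for large $r$.

**Definition 4** *Given $0<\beta\le1$ and $\kappa>0$, the measure $\rho$ is $(\beta,\kappa)$-regular if*

1. *$p$ and $\eta$ are Hölder continuous with exponent $\beta$ and constant $1/\kappa$;*
2. *$p\ge\kappa$ on $X$;*
3. *$\min\eta\le\frac12-\kappa$ and $\max\eta\ge\frac12+\kappa$.*

Conditions 1) and 2) let us average with respect to Lebesgue measure in (2), although the data come from $\nu$. Since $\int p=1$, condition 1) also bounds $p$ from above.

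Condition 3) says that each class prevails somewhere. It prevents $\hat f$ from being extremely close to the constant $1$ or $-1$ on all of $X$. For small $\kappa$ it does not affect the minimax rate, because the usual lower bound can be carried out on a subcube.

## 4. Preliminary results

### 4.1 The explicit form of the minimizer

The next statement is Theorem 12 of De Vito et al. (2003), specialized to the hinge loss. Both implications are contained in their proof.

**Proposition 5** *Let $\rho$ be any probability measure on $X\times Y$. A function $f\in\mathcal H$ solves (1) if and only if*

$$2\lambda f=\int y\,t(x,y)\,K_x\,d\rho(x,y)$$

*for some measurable $t:X\times Y\to[0,1]$ which equals $1$ where $yf(x)<1$ and $0$ where $yf(x)>1$.*

Comparison with $f=0$ gives $\lambda\|f_\lambda\|_{\mathcal H}^2\le1$. Therefore

$$\Big|\int y\,t(x,y)\,v(x)\,d\rho\Big|\le2\sqrt\lambda\,\|v\|_{\mathcal H}\qquad\text{for all }v\in\mathcal H.\tag{4}$$

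After integration in $y$ the formula becomes

$$2\lambda f_\lambda=\int_Xg(x)K_x\,d\nu(x),\qquad g=\eta\,t(\cdot,1)-(1-\eta)\,t(\cdot,-1).\tag{5}$$

### 4.2 Level sets and polynomial approximation

We denote Lebesgue measure by $|\cdot|$.

**Proposition 6 (Beurling)** *Let $\mu\ne0$ be a finite complex measure on $\mathbb R$ whose total variation satisfies*

$$\int_1^\infty r^{-2}\log|\mu|\big([r,\infty)\big)\,dr=-\infty.$$

*Then the zero set of $\hat\mu$ has measure zero.*

See Koosis (1988, Section VII.B).

**Proposition 7** *There is an absolute constant $C$ with the following property. If $\Phi$ is entire, $|\Phi(0)|\ge1$, and $|\Phi(z)|\le e^N$ for $|z|\le4$, where $N\ge1$, then*

$$\big|\{r\in[0,1]:|\Phi(r)|\le\delta\}\big|\le C\,\delta^{1/(CN)},\qquad0<\delta<1.$$

This is Lemma 1 of Kovrijkine (2001), applied to the sublevel set.

**Proposition 8 (Bernstein)** *Let $\phi$ be analytic and bounded by $A$ inside the ellipse with foci $\pm1$ and semiaxes $\cosh\tau$, $\sinh\tau$. Its Chebyshev expansion truncated at degree $M$ is within $2Ae^{-M\tau}/\tau$ of $\phi$ on $[-1,1]$.*

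See Trefethen (2013, Theorem 8.2). We also use Bernstein's growth inequality: a polynomial of degree $M$ bounded by $1$ on $[-1,1]$ is bounded by $3^M$ on the unit disc, and hence so are its coefficients.

**Remark 9** *For the Gaussian kernel, $\mathcal H$ consists of the functions*

$$f(x)=e^{-|x|^2/2\sigma^2}\sum_{m\in\mathbb N^d}c_mx^m\qquad\text{with}\qquad\|f\|_{\mathcal H}^2=\sum_m m!\,\sigma^{2|m|}c_m^2<\infty$$

*(Steinwart et al., 2006). By the Cauchy–Schwarz inequality such an $f$ is entire, and $|f(z)|\le\|f\|_{\mathcal H}\,e^{|\operatorname{Im}z|^2/\sigma^2}$ on $\mathbb C^d$.*

## 5. Informal discussion

Outside the set $\{|f_\lambda|=1\}$ the function $t$ is prescribed, and the coefficient $g$ in (5) equals $G_{f_\lambda}$, where

$$G_f=\eta\,\mathbf 1_{\{f<1\}}-(1-\eta)\,\mathbf 1_{\{f>-1\}}.\tag{6}$$

If that set is null, we can recover $g$ from $f_\lambda$ and solve (6) for $\eta$. If it has positive measure, $t$ may compensate a change of $\eta$ there. The question is therefore whether the convolution of $k$ with a bounded function supported in $X$ can have a plateau. Lemma 10 excludes this under (3), and Lemma 12 constructs plateaus in the opposite case.

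To see where (2) comes from, take a region where $\eta=0.8$. There $f_\lambda$ is close to $1$. If it has no plateau, $g$ equals $0.6$ where $f_\lambda$ is slightly below $1$, and $-0.2$ where it is slightly above. By (4) the local averages of $g$ tend to zero with $\lambda$. So $f_\lambda$ must lie below $1$ on one quarter of the region, and (2) returns $1/(1+\frac14)=0.8$. Lemma 11 makes this computation precise.

For the empirical solution the same balance holds on the sample (Lemma 13). It remains to pass from the sample to the volume of $\{\hat f<1\}$, even though $\hat f-1$ may be very small. In Lemma 14 we do this by enclosing the level sets of $\hat f$ between level sets of a polynomial of controlled degree.

## 6. Proof

Functions on $X$ are extended by zero when they are convolved.

### 6.1 Quasi-analytic kernels

**Lemma 10** *Let $K$ be a radial kernel and let $\varphi\in L^\infty(X)$ be real.*

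1. *If $k*\varphi=0$ on $X$, then $\varphi=0$.*
2. *If (3) holds and $c\ne0$, then $\{k*\varphi=c\}$ has measure zero.*

**Proof** The first item follows from $\int_X\varphi\,(k*\varphi)\,dx=\int\hat k\,|\hat\varphi|^2d\xi$ and $\hat k>0$.

For the second item fix $x'\in\mathbb R^{d-1}$. The function $x_1\mapsto k*\varphi(x_1,x')-c$ is the inverse Fourier transform of the measure

$$\mu=\Big(\int_{\mathbb R^{d-1}}(\hat k\hat\varphi)(\xi_1,\xi')\,e^{2\pi i\xi'\cdot x'}d\xi'\Big)d\xi_1-c\,\delta_0 .$$

This measure has an atom, so it is not zero. For $r>0$, the monotonicity of $\omega$ and the Cauchy–Schwarz inequality give

$$|\mu|\big([r,\infty)\big)\le e^{-\omega(r)/2}\int\hat k^{1/2}|\hat\varphi|\,d\xi\le e^{-\omega(r)/2}\,k(0)^{1/2}\|\varphi\|_{L^2}.$$

By Proposition 6 the level set meets each line $\mathbb R\times\{x'\}$ in a null set. Fubini's theorem completes the proof. ∎

Put $O_hu(x)=\int_Xw_h(x-s)\,|u(s)-u(x)|\,ds$. Since $h\le1$, we have $T_h1\ge c_d$ on $X$ for some constant $c_d>0$.

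**Lemma 11** *For every continuous $f$ and every bounded $q\ge0$, we have on $X$*

$$c_d\,q\,\big|\eta_h[f]-\eta\big|\le|T_h(qG_f)|+2\,O_h(q\eta)+O_hq .$$

**Proof** Let $a=\mathbf 1_{\{f>-1\}}$ and $D=a+\mathbf 1_{\{f<1\}}$. Then $1\le D\le2$, $G_f=\eta D-a$ and $\eta_h[f]=T_ha/T_hD$. In the integral defining $T_h(qG_f)(x)$, replace $q\eta$ and $q$ by their values at $x$. The error is at most $2O_h(q\eta)(x)+O_hq(x)$, and the result is

$$q\,(\eta\,T_hD-T_ha)=q\,T_hD\,\big(\eta-\eta_h[f]\big),$$

evaluated at $x$. Finally $T_hD\ge c_d$. ∎

**Proof of Theorem 1 a)** By (5), $2\lambda f_\lambda=k*(gp)$ on $X$, and $gp$ is bounded. The first item of Lemma 10 shows that $f_\lambda$ determines $g$. The second item shows that $\{|f_\lambda|=1\}$ is null, so that $g=G_{f_\lambda}$ almost everywhere. Hence $\eta$ is determined by

$$\eta=\frac{g+\mathbf 1_{\{f_\lambda>-1\}}}{\mathbf 1_{\{f_\lambda>-1\}}+\mathbf 1_{\{f_\lambda<1\}}}.$$

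By the first item again, no nonzero bounded function annihilates $\mathcal H$, so $\mathcal H$ is dense in $L^1(\nu)$. Since $|G_{f_\lambda}|\le1$, inequality (4) implies that $\int G_{f_\lambda}v\,d\nu\to0$ as $\lambda\to0$, for every $v\in L^1(\nu)$. The choice $v=w_h(x-\cdot)/p$ gives $T_hG_{f_\lambda}(x)\to0$. Lemma 11 with $q=1$ now yields

$$\limsup_{\lambda\to0}\big|\eta_h[f_\lambda](x)-\eta(x)\big|\le\frac2{c_d}\,O_h\eta(x).$$

The right side tends to zero with $h$ at every Lebesgue point of $\eta$. ∎

### 6.2 Kernels that are not quasi-analytic

It is classical that the failure of (3) allows bump functions with the required Fourier decay. The difficulty is that the coefficient $\varphi$ must be supported in $X$, whereas the inverse of convolution by $k$ is in general not local. We use a commutator and compactness argument of the kind familiar from elliptic equations.

**Lemma 12** *Under the assumptions of Theorem 1 b), there is $\varphi\in L^\infty(X)$ such that $k*\varphi=\pm1$ on $A_\pm$ and $|k*\varphi|\le1$ on $X$.*

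**Proof** *Step 1: cut-off functions.* Let $\omega$ be concave on $[r_0,\infty)$, and put $\Omega(r)=\omega(r_0+r)-\omega(0)$. Monotonicity and concavity give $\omega(r'+r)-\omega(r')\le\Omega(r)$ for all $r,r'\ge0$. The slope of $\omega$ tends to zero, since otherwise (3) would hold. Therefore

$$\frac{\hat k(\xi)}{\hat k(\xi-z)}\le e^{\Omega(|z|)},\qquad\lim_{|\xi|\to\infty}\frac{\hat k(\xi)}{\hat k(\xi-z)}=1,\qquad e^{-\Omega(|\xi|)}\le e^{\omega(0)}\,\hat k(\xi).\tag{7}$$

We follow the construction of Ingham (1934). Let $N_j=\lceil2\Omega(2^{j+1}\sqrt d)\rceil$, so that $\sum_jN_j2^{-j}<\infty$. Let $\psi$ be the convolution, over all $j\ge j_0$, of $N_j$ copies of the uniform distribution on $[-2^{-j},2^{-j}]^d$. When $2^j\le\max_i|\xi_i|<2^{j+1}$, each of these $N_j$ factors has Fourier transform of modulus at most $1/e$. Hence $|\hat\psi(\xi)|\le C_{j_0}e^{-2\Omega(|\xi|)}$, and by (7)

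$$\int|\hat\psi(\xi)|\,e^{\Omega(|\xi|)}\,d\xi<\infty.\tag{8}$$

Thus $\psi$ is an even continuous probability density. Its support shrinks to the origin as $j_0\to\infty$.

By convolving $\psi$ with combinations of indicator functions we obtain two more functions satisfying (8):

- a function $b$ with $|b|\le1$ and $b=\pm1$ on $A_\pm$, whose support $S$ lies in the interior of $X$;
- a function $\chi$ supported in $X$, with $0\le\chi\le1$ and $\chi=1$ on $S$.

*Step 2: reduction to an inequality.* We claim that there is $C_0$ such that

$$\int b\,d(\mu+\zeta)\le C_0\,\|k*(\mu+\zeta)\|_{L^1(X)}+\|\zeta\|\tag{9}$$

for all finite signed measures $\mu$ on $S$ and $\zeta$ on $X$. Here $\|\zeta\|$ is the total variation norm.

Assume (9). The Hahn–Banach theorem, applied to the space of pairs $(k*(\mu+\zeta)|_X,\zeta)$, gives $\varphi\in L^\infty(X)$ and a linear functional $\Theta$ of norm at most one such that

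$$\int b\,d(\mu+\zeta)=\int_X\varphi\cdot k*(\mu+\zeta)\,dx+\Theta(\zeta).$$

Taking Dirac masses, we find $k*\varphi=b$ on $S$ and $|k*\varphi-b|\le1$ on $X$. Since $b$ vanishes outside $S$, the lemma follows.

*Step 3: compactness.* Suppose that (9) fails for every $C_0$. Then there are $\mu_j,\zeta_j$ with

$$\int b\,d(\mu_j+\zeta_j)>j\,\|k*(\mu_j+\zeta_j)\|_{L^1(X)}+\|\zeta_j\|.\tag{10}$$

Write $\|\mu\|_*=\sup\hat k|\hat\mu|$, and normalize so that $\|\mu_j\|_*+\|\zeta_j\|=1$. Since $\hat b/\hat k$ is integrable, the left side of (10) is bounded. Hence $\|k*(\mu_j+\zeta_j)\|_{L^1(X)}\to0$.

We have $|\hat\mu_j|\le1/\hat k$, and $\hat\mu_j=\hat\chi*\hat\mu_j$ because $\chi\mu_j=\mu_j$. By (7), translations act continuously on $L^1(d\xi/\hat k)$, and this space contains $\hat\chi$. So the $\hat\mu_j$ are locally equicontinuous. Passing to a subsequence, $\hat\mu_j\to\Gamma$ locally uniformly and $\zeta_j\to\zeta$ weakly.

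By Parseval's identity and dominated convergence,

$$\int\hat k\,(\Gamma+\hat\zeta)\,\overline{\hat v}\,d\xi=0\tag{11}$$

for every real continuous $v$ that is supported in $X$ and has integrable Fourier transform.

*Step 4: the limit vanishes.* For large $j_0$ we may take $v=\psi*\psi*\mu_l$ in (11). Since $\hat\psi/\hat k$ is integrable, we can let $l\to\infty$ and obtain

$$\int\hat k\,(\Gamma+\hat\zeta)\,\overline\Gamma\,\hat\psi^2\,d\xi=0.$$

The integral $\int\hat k|\Gamma|^2\hat\psi^2$ is finite, so the Cauchy–Schwarz inequality bounds it by $\int\hat k|\hat\zeta|^2$. Now let $j_0\to\infty$. Then $\hat\psi\to1$ pointwise, with $|\hat\psi|\le1$. Fatou's lemma gives $\int\hat k|\Gamma|^2<\infty$, and dominated convergence gives

$$\int\hat k\,(\Gamma+\hat\zeta)\,\overline\Gamma\,d\xi=0.$$

In particular $\hat k(\Gamma+\hat\zeta)$ is integrable. Its inverse Fourier transform $U$ is continuous, and it vanishes on $X$ by (11). Thus

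$$\int\hat k\,(\Gamma+\hat\zeta)\,\overline{\hat\zeta}\,d\xi=\int U\,d\zeta=0.$$

Adding the last two identities shows that $\Gamma+\hat\zeta=0$.

By dominated convergence, the left side of (10) therefore tends to zero. It follows that $\|\zeta_j\|\to0$. Consequently

$$\Gamma=0,\qquad\|\mu_j\|_*\to1,\qquad\|k*\mu_j\|_{L^1(X)}\to0 .$$

*Step 5: high frequencies.* The Fourier transform of $\chi\cdot(k*\mu_j)$ is $\hat\chi*(\hat k\hat\mu_j)$, and its modulus is at most $\|k*\mu_j\|_{L^1(X)}$. We subtract it from $\hat k\hat\mu_j=\hat k\cdot(\hat\chi*\hat\mu_j)$ and use $\|\mu_j\|_*\le1$. This gives

$$\hat k(\xi)|\hat\mu_j(\xi)|\le\|k*\mu_j\|_{L^1(X)}+\int|\hat\chi(z)|\,\Big|\frac{\hat k(\xi)}{\hat k(\xi-z)}-1\Big|\,dz.$$

By (7), (8) and dominated convergence, the last integral is at most $1/2$ outside some ball. On that ball $\hat\mu_j\to0$ uniformly. Hence $\limsup_j\|\mu_j\|_*\le1/2$, which is a contradiction. This proves (9). ∎

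**Proof of Theorem 1 b)** With $\varphi$ as in Lemma 12, let

$$F=k*\varphi|_X\in\mathcal H,\qquad\gamma=\varphi/p,\qquad C=1+2\|\gamma\|_\infty,\qquad g=2\lambda\gamma.$$

Then $2\lambda F=\int gK_x\,d\nu$ and $|g|\le C\lambda$. Given $\eta$ as in the statement, set

$$t(\cdot,1)=\frac{1-\eta+g}{\eta}\ \text{ on }A_+,\qquad t(\cdot,-1)=\frac{\eta-g}{1-\eta}\ \text{ on }A_-,$$

and $t=1$ in all other cases. The bounds on $\eta$ ensure that $0\le t\le1$, and we have $\eta\,t(\cdot,1)-(1-\eta)\,t(\cdot,-1)=g$ on all of $X$. Moreover $yF(x)\le1$ everywhere, with equality wherever $t<1$. By Proposition 5, $F=f_\lambda$. Choosing $A_+$ of positive measure shows that $\eta\mapsto f_\lambda$ is not injective. ∎

### 6.3 The empirical solution

From now on $K$ is Gaussian. Let $t_i=t(x_i,y_i)$ be given by Proposition 5 for the measure $\rho_n$, and put

$$B(x)=\frac1n\sum_{i=1}^ny_it_i\,w_h(x-x_i).$$

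**Lemma 13** *The following bounds hold for every sample.*

1. *If $L=\log(1/\lambda)\ge3$ and $h=(\log L)^2/L$, then $\|B\|_{L^1(X)}\le C(d,\sigma)/L$.*
2. *If $h=\sigma$, then $\|B\|_{L^1(X)}\le C(d)\sqrt{\lambda/\sigma^d}$.*

**Proof** For the first item fix $a\in X$, and let

$$\tau=h\sqrt{\log L}\le1,\qquad M=\big\lceil L/(\log L)^{5/4}\big\rceil.$$

Consider the entire functions

$$\phi_j(z)=\exp\Big(-\frac{(a_j-z)^2}{2h^2}+\frac{z^2}{2\sigma^2}\Big),\qquad j=1,\dots,d.$$

They are bounded by $C$ on $[-1,1]$. Since $\sinh^2\tau\le2\tau^2$, they are bounded by $Ce^{\tau^2/h^2}=CL$ inside the ellipse of Proposition 8. We have $M\tau\ge(\log L)^{5/4}$ and $\tau\ge1/L$. So there are real polynomials $q_j$ of degree at most $M$ such that, on $[-1,1]$,

$$|q_j-\phi_j|\le CL^2e^{-(\log L)^{5/4}}\le CL^{-d-1}.$$

Put

$$v(s)=(2\pi h^2)^{-d/2}e^{-|s|^2/2\sigma^2}\prod_jq_j(s_j).$$

Since $h\ge1/L$, we have $|v-w_h(a-\cdot)|\le C/L$ on $X$. The coefficients of $q_j$ are at most $C3^M$ in modulus, and $M\log M=o(L)$. Remark 9 therefore gives

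$$\|v\|_{\mathcal H}\le h^{-d}\Big(C\,3^M\sqrt{(M+1)!}\Big)^d\le Ce^{L/4}.$$

Inequality (4) for $\rho_n$ now yields $|B(a)|\le C/L+Ce^{-L/4}\le C/L$, uniformly in $a$.

For the second item let $|u|\le1$ on $X$. Then $T_\sigma u=(2\pi\sigma^2)^{-d/2}\int_Xu(s)K_s\,ds$ belongs to $\mathcal H$, and

$$\|T_\sigma u\|_{\mathcal H}^2=(2\pi\sigma^2)^{-d/2}\int_Xu\,T_\sigma u\,dx\le C\sigma^{-d}.$$

Since $\int_XuB\,dx=\frac1n\sum_iy_it_i\,T_\sigma u(x_i)$, the claim follows from (4). ∎

**Lemma 14** *Let $\rho$ be $(\beta,\kappa)$-regular, let $\lambda,\sigma,h\in(0,1]$, and put $N=\log(1/\lambda)+\sigma^{-2}$. If $\|B\|_{L^1(X)}\le\varepsilon$ for every sample, then*

$$\mathcal E\le C(d,\beta,\kappa)\left(\varepsilon+h^\beta+\sqrt{\frac{h^{-d}+N^d(\log n)^{d+1}}{n}}\right).$$

**Proof** All constants in this proof depend only on $d,\beta,\kappa$. Since $\mathcal E\le2^d$, we may assume that $\varepsilon$ and $h$ are smaller than a suitable constant.

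For $|u|\le1$ on $X$, the symmetry of $w_h$ gives

$$\Big|\frac1n\sum_iy_it_i\,T_hu(x_i)\Big|\le\varepsilon,\qquad\Big|\int y\,T_hu\,d\rho-\int u\,(2\eta-1)\,d\nu\Big|\le Ch^\beta.\tag{12}$$

For the second inequality we also use the Hölder continuity of $(2\eta-1)p$ and the bound $\int_X(1-T_h1)\,dx\le Ch$.

*Step 1: the solution has a zero.* Take $u=\mathbf 1_{\{\eta<1/2\}}$. Regularity and (12) give $\int y\,T_hu\,d\rho\le-c$ for some $c>0$.

Suppose that $\hat f>0$ on $X$. Then $t_i=1$ whenever $y_i=-1$, so $y_it_i\le y_i$ for all $i$. Since $T_hu\ge0$, it follows that

$$\frac1n\sum_iy_i\,T_hu(x_i)\ge-\varepsilon\ge-c/2.$$

By Chebyshev's inequality this has probability at most $C/n$. The case $\hat f<0$ on $X$ is symmetric. Thus, outside an event of probability $C/n$, there is $x_0\in X$ with $\hat f(x_0)=0$. The exceptional event contributes at most $C/n$ to $\mathcal E$, and we disregard it below.

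*Step 2: passage to a polynomial.* For a unit vector $\theta$ consider

$$\Phi(z)=\hat f(x_0+2\sqrt d\,z\,\theta)\pm1.$$

We have $|\Phi(0)|=1$. By Remark 9 and $\|\hat f\|_{\mathcal H}\le\lambda^{-1/2}$, we also have $|\Phi(z)|\le e^{CN}$ for $|z|\le4$. Let $\delta=\frac12n^{-C_1N}$, with $C_1$ large enough. Proposition 7 and integration in polar coordinates about $x_0$ give

$$\Big|\big\{x\in X:\ \big||\hat f(x)|-1\big|\le2\delta\big\}\Big|\le C/n.\tag{13}$$

For $x\in X$ the function $z\mapsto\hat f(zx)$ is bounded by $e^{CN}$ on $|z|\le2$. By Cauchy's estimates, the Taylor polynomial $P$ of $\hat f$ at the origin, of total degree $D$, satisfies $|P-\hat f|\le e^{CN}2^{-D}$ on $X$. We can therefore fix a deterministic $D\le CN\log n$ for which $|P-\hat f|<\delta$ on $X$.

For any polynomial $Q$ of degree at most $D$, define

$$E_Q=\{(s,y):yQ(s)<1-\delta\},\qquad S_Q=\{(s,y):|yQ(s)-1|\le\delta\}.$$

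We have $y\hat f<1$ on $E_P$, and $y\hat f>1$ outside $E_P\cup S_P$. Together with (13), this gives

$$\big|\mathbf 1_{\{y\hat f<1\}}-\mathbf 1_{E_P}\big|\le\mathbf 1_{S_P},\qquad|t-\mathbf 1_{E_P}|\le\mathbf 1_{S_P},\qquad\rho(S_P)\le C/n.\tag{14}$$

*Step 3: uniform deviations.* Put

$$\Delta_1=\sup_Q|\rho_n(S_Q)-\rho(S_Q)|,\qquad\Delta_2=\sup_Q\Big\|\int_{E_Q}y\,w_h(\cdot-s)\,d(\rho_n-\rho)(s,y)\Big\|_{L^1(X)}.$$

We use standard tools for empirical processes (Devroye and Lugosi, 2001, Chapters 2–4). The functions $yQ(s)$ form a vector space of dimension at most $(D+1)^d$. By Sauer's lemma, the sets $E_Q$ and $S_Q$ have at most $e^H$ traces on $n$ points, where $H\le CN^d(\log n)^{d+1}$. The Vapnik–Chervonenkis inequality gives $\mathbb E\Delta_1\le C\sqrt{H/n}$.

By symmetrization, $\mathbb E\Delta_2\le2\,\mathbb E\sup_QZ_Q$, where

$$Z_Q=\Big\|\frac1n\sum_i\epsilon_iy_i\,\mathbf 1_{E_Q}(x_i,y_i)\,w_h(\cdot-x_i)\Big\|_{L^1(X)}$$

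and the $\epsilon_i$ are independent random signs. Conditionally on the sample there are at most $e^H$ distinct variables $Z_Q$. Each has mean at most $|X|^{1/2}\|w_h\|_{L^2}/\sqrt n\le C/\sqrt{nh^d}$. Each changes by at most $2/n$ when one sign is flipped, so it is sub-Gaussian about its mean with variance parameter $1/n$. The maximal inequality gives

$$\mathbb E\Delta_2\le C\sqrt{(h^{-d}+H)/n}.$$

*Step 4: accuracy.* By (6),

$$T_h(pG_{\hat f})(x)=\int y\,\mathbf 1_{\{y\hat f(s)<1\}}\,w_h(x-s)\,d\rho(s,y).$$

In this integral we replace the indicator by $\mathbf 1_{E_P}$, then $\rho$ by $\rho_n$, and finally $\mathbf 1_{E_P}$ by $t$. The result is $B(x)$. By (14), the three replacements cost at most $\rho(S_P)$, $\Delta_2$ and $\rho_n(S_P)$ in $L^1(X)$. Hence

$$\|T_h(pG_{\hat f})\|_{L^1(X)}\le\varepsilon+\Delta_1+\Delta_2+C/n.$$

Lemma 11 with $q=p$ now bounds $\mathbb E\|\eta_h[\hat f]-\eta\|_{L^1(X)}$ as claimed, because $p\ge\kappa$ and $O_h(p\eta)+O_hp\le Ch^\beta$.

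*Step 5: sparseness.* A sample point with $y_i\hat f(x_i)\le1$ lies either in $S_P$ or in $E_P$, where $t_i=1$. Thus

$$\mathrm{sv}\le\frac1n\sum_it_i+\Delta_1+C/n.$$

Let $u=\operatorname{sign}(2\eta-1)$. Since $|T_hu|\le1$ and $t_i\le1$,

$$t_i\le\big(1-y_i\,T_hu(x_i)\big)+y_it_i\,T_hu(x_i).$$

By (12), the expectation of $\frac1n\sum_it_i$ is at most

$$1-\int|2\eta-1|\,d\nu+Ch^\beta+\varepsilon=2R^*+Ch^\beta+\varepsilon .$$

This gives the required bound on $\mathbb E\,\mathrm{sv}-2R^*$. ∎

**Proof of Theorem 2** In case a), Lemma 13 allows us to take $\varepsilon=C/L\le Ch^\beta$. Moreover $h^{-1}\le L$ and $N\le CL$, so Lemma 14 gives the stated bound.

In case b) we may take $\varepsilon=C/\sqrt{n\sigma^d}$, and $N=\log n+\sigma^{-2}\le C\sigma^{-2}$. Lemma 14 gives

$$\mathcal E\le C\Big(\sigma^\beta+\sigma^{-d}n^{-1/2}(\log n)^{(d+1)/2}\Big).$$

For the chosen $\sigma$, both $\sigma^\beta$ and $\sigma^{-d}n^{-1/2}$ equal $n^{-\beta/(2\beta+2d)}$. ∎

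## 7. Comments

Theorem 1 a) extends to every nonnegative loss $V(yw)$ that is convex, Lipschitz, nonincreasing and differentiable at zero with $V'(0)<0$. In (2) and (6) one replaces $\mathbf 1_{\{f<1\}}$ by $-V'_+(f)$, and $\mathbf 1_{\{f>-1\}}$ by $-V'_+(-f)$. These two functions are bounded and nonnegative, and their sum is at least $-V'(0)$. The corners of $V$ form a countable set not containing zero, so Lemma 10 applies to all of them. The rest of the proof changes only in its constants.

In Theorem 1 b) the sets $A_\pm$ may fill all but an arbitrarily small part of $X$. Outside them, however, the conditional probabilities that we construct depend on $\lambda$. We do not describe the set $\{|f_\lambda|=1\}$ for a fixed $\eta$ as $\lambda\to0$.

The nearly minimax rate in Theorem 2 a) requires a very small $\lambda$ and the exact minimizer. It describes the information contained in $\hat f$, and we make no claim about numerical stability. Part b) uses the customary value $\lambda=1/n$ and gives a slower polynomial rate. We do not know whether that rate is sharp.
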